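\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ts}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\emax}{e^{\rm max}}
\newcommand{\emin}{e^{\rm min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Sharp Convergence Condition of the Generalized Alternating Projection Algorithm for Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the restricted isometry threshold at which the generalized alternating projection (GAP) algorithm, keeping $m\ge K$ entries per iteration, recovers every $K$-sparse signal. Let $\emax$ be the largest eigenvalue of $AA\ts$ and let $\kappa=(\sqrt{m+1}+\sqrt{m+1-K})^2/K$. We prove that GAP converges linearly for every step-size in $(0,1]$ if $\delta_{m+K}<1-\emax/\kappa$. More generally, it suffices that the projector onto the row space of $A$ have restricted condition number below $\kappa$. Examples show that neither $\kappa$ nor the convergence rate can be improved. As a consequence, GAP with unit step-size recovers all $K$-sparse signals of length $N$ from $O(K\log(N/K))$ Gaussian measurements, whereas the condition of Yuan, Jiang and Wilford requires more than $5N/6$ measurements. For adaptively iterative thresholding (AIT) we obtain the sharp condition $\delta_{m+K}<\sqrt{1-K/(m+1)}$. The guarantees are stable under noise and inexact sparsity.
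\end{abstract}

\section{Introduction}
In compressive sensing~\cite{Donoho,CandesTao}, a signal $x^*\in\R^N$ with at most $K$ nonzero entries (a $K$-sparse signal) is to be recovered from
\begin{equation}
y=Ax^*+\epsilon,
\end{equation}
where $A\in\R^{M\times N}$ is known and $\epsilon$ is noise. Guarantees are commonly expressed through the restricted isometry property (RIP). The RIP constant $\delta_s$ is the least $\delta\ge0$ such that
\begin{equation}
(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2\quad\text{for all $s$-sparse }u.
\end{equation}
Sharp bounds on $\delta_s$ are known for $\ell_1$ minimization~\cite{CaiZhang} and for the LASSO~\cite{Zhang26}.

The generalized alternating projection (GAP) algorithm of Liao, Li and Carin~\cite{Liao} alternates between a projection onto $\{w:Aw=y\}$ and a soft thresholding that keeps $m$ entries. Yuan, Jiang and Wilford~\cite{YJW} added a step-size. They proved linear convergence for step-sizes near $1$ when
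\begin{equation}\label{eq:old}
\delta_{m+K}<1-\frac{2m+3}{2m+4}\,\emax ,
\end{equation}
where $\emax$ is the largest eigenvalue of $AA\ts$.

We replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\delta_{m+K}<1-\frac{\emax}{\kappa},\qquad
\kappa=\frac{\big(\sqrt{m+1}+\sqrt{m+1-K}\big)^2}{K},
\end{equation}
and show that this is the exact threshold for all $m\ge K$. The coefficient of $\emax$ in \eqref{eq:old} increases to $1$ with $m$. In \eqref{eq:new} it is below $0.172$ for $m=2K$ and decreases to $0$.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:gap} derives \eqref{eq:new} from a more general theorem, using a norm in which the thresholding step does not increase the error. Section~\ref{sec:ait} treats adaptively iterative thresholding (AIT) and discusses related work. Section~\ref{sec:sharp} proves that the conditions and rates are optimal. Section~\ref{sec:gauss} shows that $O(K\log(N/K))$ Gaussian measurements suffice for GAP.

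\section{The Generalized Alternating Projection Algorithm}\label{sec:alg}

\subsection{The Algorithm in \cite{Liao} and \cite{YJW}}
Throughout, $1\le K\le m$ and $N\ge m+K$; our $m$ is the $m^*$ of \cite{YJW}. For GAP we assume that $A$ has full row rank, and write $A^\dagger=A\ts(AA\ts)^{-1}$ and $P=A^\dagger A$. Thus $P$ is the orthogonal projector onto the row space of $A$. From an arbitrary $w_0\in\R^N$, GAP with step-size $\alpha>0$ computes
\begin{align}
\theta_{t,i}&={\rm sgn}(w_{t,i})\max\{|w_{t,i}|-\lambda_t,0\},\qquad i=1,\dots,N,\label{eq:theta}\\
w_{t+1}&=\theta_t+\alpha A^\dagger(y-A\theta_t),\label{eq:w}
\end{align}
where $\lambda_t$ is the $(m+1)$-th largest of the magnitudes $|w_{t,i}|$. Each $\theta_t$ is $m$-sparse. The algorithm in \cite{Liao} has $\alpha=1$ and is formulated for weighted group sparsity. There the error is shown to decrease monotonically to zero under a set of group-RIP conditions.

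\subsection{Restricted Eigenvalue Conditions}
We use the constants
\begin{equation}
r=m+1-K,\qquad \beta=\sqrt{\frac{m+1}{r}}=\sqrt{1+\frac Kr},\qquad\text{so that}\qquad \kappa=\frac{\beta+1}{\beta-1}.
\end{equation}
Note that $1\le r\le m$. For an index set $T$, the vector $u_T$ agrees with $u$ on $T$ and vanishes elsewhere.

\begin{definition}
Let $0<\mu\le L$ and $j\in\{0,1,2\}$. A positive semidefinite $N\times N$ matrix $B$ belongs to $\mathcal C_j(\mu,L)$ if $u\ts Bu\ge\mu\|u\|_2^2$ for all $s_-$-sparse $u$ and $u\ts Bu\le L\|u\|_2^2$ for all $s_+$-sparse $u$, where
\[
(s_-,s_+)=\begin{cases}(2m+K,\,2m+K),&j=0,\\ (m+K,\,2m+K),&j=1,\\ (m+K,\,m+K),&j=2.\end{cases}
\]
We always write $c=(L+\mu)/2$ and $d=(L-\mu)/2$.
\end{definition}
The classes satisfy $\mathcal C_0\subseteq\mathcal C_1\subseteq\mathcal C_2$. The threshold on $L/\mu$ will be the same for all three, and a smaller $j$ will permit longer steps.

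\section{Convergence of GAP}\label{sec:gap}
Fix a set $S$ of exactly $K$ indices that contains the support of $x^*$, and put $h_t=\theta_t-x^*$. Then $h_t$ has at most $m$ nonzero entries outside $S$.

\subsection{Noiseless Case}\label{sec:noiseless}
If $y=Ax^*$, then \eqref{eq:w} reads
\begin{equation}\label{eq:err}
w_{t+1}-x^*=(I-\alpha B)h_t
\end{equation}
with $B=P$. We carry out the derivation for any $B\in\mathcal C_j(\mu,L)$, so that it also applies to AIT.

The difficulty is that thresholding can enlarge the Euclidean error by a constant factor, while a unit step typically removes only a fraction $M/N$ of the squared error. However, whenever thresholding adds a bias $\lambda_t$ on $S$, it also reduces at least $r$ errors outside $S$ by $\lambda_t$. We build this exchange into the norm.

\begin{definition}
Let $\tau(z)$ be the mean of the $r$ largest numbers among $|z_i|$, $i\notin S$. Define $V(z)\ge0$ by
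\begin{equation}\label{eq:V}
V(z)^2=\max_{0\le\nu\le\tau(z)}\Big\{\big(\|z_S\|_2+\sqrt K\,\nu\big)^2+\|z_{S^c}\|_2^2-r\nu^2\Big\}.
\end{equation}
\end{definition}

\begin{lemma}\label{le:norm}
$V$ is a norm. It is invariant under changes of sign of the entries and under permutations of the entries outside $S$, and
\[
\|z\|_2\le V(z)\le\beta\|z\|_2 .
\]
\end{lemma}
\begin{proof}
The invariance is clear from \eqref{eq:V}, and $\nu=0$ gives the lower bound.

Let $\mathcal G$ be the set of $r$-sparse vectors $g$ supported in $S^c$ with $\|g\|_\infty\le1/r$. As $g$ ranges over $\mathcal G$, the number $|\ip gz|$ ranges over $[0,\tau(z)]$. Hence
\[
V(z)=\max_{g\in\mathcal G}\Big\{\big(\|z_S\|_2+\sqrt K|\ip gz|\big)^2+\big(\|z_{S^c}\|_2^2-r\ip gz^2\big)\Big\}^{1/2}.
\]
Since $r\|g\|_2^2\le1$, the second summand is a positive semidefinite quadratic form in $z$. For fixed $g$, both summands are therefore squares of seminorms, and the square root of their sum is a seminorm. So $V$ is a maximum of seminorms, and it is a norm by the lower bound.

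Finally, Cauchy--Schwarz gives $(\|z_S\|_2+\sqrt K\nu)^2\le\beta^2(\|z_S\|_2^2+r\nu^2)$. The remaining term $\|z_{S^c}\|_2^2-r\nu^2$ is nonnegative, so it is at most $\beta^2$ times itself. Adding the two estimates gives the upper bound.
\end{proof}

The next lemma shows that thresholding does not increase the error in this norm, and that this is witnessed by a sparse linear functional.

\begin{lemma}\label{le:thr}
Let $\theta$ be obtained from $w\in\R^N$ by \eqref{eq:theta}. There is a vector $v$ with at most $m$ nonzero entries outside $S$ such that
\begin{equation}\label{eq:v}
V(\theta-x^*)\le\ip v{w-x^*},\qquad \|v\|_2\le\beta,\qquad \ip vu\le V(u)\ \text{ for all }u\in\R^N.
\end{equation}
\end{lemma}
\begin{proof}
Put $z=w-x^*$ and $h=\theta-x^*$, and let $\lambda$ be the threshold. Then $|h_i-z_i|\le\lambda$ for all $i$, and $|h_i|=\max\{|z_i|-\lambda,0\}$ for $i\notin S$.

Let $R\subseteq S^c$ index $r$ largest magnitudes of $z$ outside $S$. At least $m+1$ entries of $w$ have magnitude at least $\lambda$, and at most $K$ of them lie in $S$. Therefore $|z_i|\ge\lambda$ on $R$. The set $J=\{i\notin S:|z_i|>\lambda\}$ has at most $m$ elements, and either $J\subseteq R$ or $R\subseteq J$. Thus $T=S\cup R\cup J$ satisfies $|T\setminus S|\le m$. The vector $h$ is supported in $T$, and $|z_i|=|h_i|+\lambda$ on $T\setminus S$. It follows that
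\begin{align*}
\|h_S\|_2&\le\|z_S\|_2+\sqrt K\lambda,\qquad\qquad \tau(z_T)=\tau(h)+\lambda,\\
\|z_{T\setminus S}\|_2^2&\ge\|h_{S^c}\|_2^2+2r\lambda\tau(h)+r\lambda^2 .
\end{align*}
Take any $\nu\in[0,\tau(h)]$. Then $\nu+\lambda\in[0,\tau(z_T)]$, and
\begin{align*}
\|h_S\|_2+\sqrt K\nu&\le\|z_S\|_2+\sqrt K(\nu+\lambda),\\
\|h_{S^c}\|_2^2-r\nu^2&\le\|z_{T\setminus S}\|_2^2-r(\nu+\lambda)^2 .
\end{align*}
By \eqref{eq:V}, $V(h)\le V(z_T)$.

Restrict $V$ to the vectors supported in $T$, and choose a norming functional for $z_T$. This is a vector $v$ supported in $T$ with $\ip vz=V(z_T)$ and $\ip vu\le V(u_T)$ for all $u$. Since $u_T$ is the average of $u$ and $u_T-u_{T^c}$, sign invariance gives $V(u_T)\le V(u)$. Lastly, $\|v\|_2^2\le V(v)\le\beta\|v\|_2$.
\end{proof}

We turn to the linear step. The vectors $v$ and $h_t$ may together occupy $2m+K$ coordinates. To work at order $m+K$, we write their sum and difference as averages of sparser vectors. The use of such averages in RIP estimates is due to Cai and Zhang~\cite{CaiZhang}, and the pairwise rounding below is a standard device in sampling~\cite{Deville}.

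\begin{lemma}\label{le:lin}
Let $B\in\mathcal C_j(\mu,L)$ and $\alpha>0$. Suppose that each of $v$ and $h$ has at most $m$ nonzero entries outside $S$. Then there is a vector $\tilde h$ with $V(\tilde h)=V(h)$ such that
\begin{equation}\label{eq:lin}
\ip v{(I-\alpha B)h}\le\max\{|1-\alpha c|,\,j\alpha d\}\,\ip v{\tilde h}+\alpha d\,\|v\|_2\|h\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
By homogeneity we may assume $\|v\|_2=\|h\|_2=1$. Let
\[
D_1=\{i\notin S:h_i\ne0,\ v_i=0\},\qquad D_2=\{k\notin S:v_k\ne0,\ h_k=0\}.
\]
Choose a family $\Pi$ of $\min\{|D_1|,|D_2|\}$ disjoint pairs $(i,k)\in D_1\times D_2$, and put $\Sigma=\sum_{(i,k)\in\Pi}|h_iv_k|$. Form $\tilde h$ by swapping the two entries of $h$ in each pair and then changing signs to agree with those of $v$. By Lemma~\ref{le:norm}, $V(\tilde h)=V(h)$, and by construction $\ip v{\tilde h}\ge|\ip vh|+\Sigma$.

Let $E=cI-B$. Since $I-\alpha B=(1-\alpha c)I+\alpha E$, it suffices to prove
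\begin{equation}\label{eq:cross}
\ip v{Eh}\le d\,(1+j\Sigma).
\end{equation}

For $u=v\pm h$, define a random vector $X_\pm$ by modifying $u$ independently on each pair $(i,k)\in\Pi$. With $b=|u_i|+|u_k|$, replace $(u_i,u_k)$ by $(b\,{\rm sgn}\,u_i,\,0)$ with probability $|u_i|/b$, and by $(0,\,b\,{\rm sgn}\,u_k)$ otherwise. Exactly $\max\{|D_1|,|D_2|\}$ nonzero entries remain in $D_1\cup D_2$, so $X_\pm$ has at most $m$ nonzero entries outside $S$ and is $(m+K)$-sparse. Moreover,
\[
\mathbb E X_\pm=v\pm h,\qquad \|X_\pm\|_2^2=2\pm2\ip vh+2\Sigma .
\]
On a pair $(i,k)$, both entries of $X_\pm$ have variance $|h_iv_k|$, and their covariance is $\mp h_iv_k$. All other entries of the covariance matrix vanish. We now treat the three classes.

1) $j=0$. The vectors $v\pm h$ are $(2m+K)$-sparse, so
\[
4\ip v{Eh}=(v+h)\ts E(v+h)-(v-h)\ts E(v-h)\le d\big(\|v+h\|_2^2+\|v-h\|_2^2\big)=4d .
\]

2) $j=1$. The matrix $Q=LI-B=E+dI$ is positive semidefinite on vectors supported in the union of the supports of $v$ and $h$. Also $u\ts Qu\le2d\|u\|_2^2$ for $(m+K)$-sparse $u$. Polarization and Jensen's inequality give
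\[
4\ip v{Qh}\le(v+h)\ts Q(v+h)\le\mathbb E\,X_+\ts QX_+\le4d\big(1+\ip vh+\Sigma\big).
\]
Subtracting $4d\ip vh$ yields \eqref{eq:cross}.

3) $j=2$. Here $|u\ts Eu|\le d\|u\|_2^2$ for $(m+K)$-sparse $u$. In particular $|E_{ik}|\le d$, since $m+K\ge2$. The covariances above give
\[
4\ip v{Eh}=\mathbb E\big[X_+\ts EX_+-X_-\ts EX_-\big]+4\sum_{(i,k)\in\Pi}E_{ik}h_iv_k\le d(4+4\Sigma)+4d\Sigma ,
\]
which is \eqref{eq:cross}.
\end{proof}

Apply Lemma~\ref{le:thr} to $w_{t+1}$, substitute \eqref{eq:err}, and apply Lemma~\ref{le:lin} to $v$ and $h_t$. Since $\ip v{\tilde h_t}\le V(h_t)$, $\|v\|_2\le\beta$ and $\|h_t\|_2\le V(h_t)$, we obtain
\begin{equation}\label{eq:contract}
V(h_{t+1})\le\ip v{(I-\alpha B)h_t}\le\gamma\,V(h_t),
\end{equation}
where
\begin{equation}\label{eq:gamma}
\gamma=\max\{|1-\alpha c|,\,j\alpha d\}+\alpha\beta d .
\end{equation}
Lemma~\ref{le:thr} also gives $V(h_0)\le\beta\|w_0-x^*\|_2$. Therefore
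\begin{equation}\label{eq:rate}
\|\theta_t-x^*\|_2\le\beta\,\gamma^t\,\|w_0-x^*\|_2\qquad(t\ge0).
\end{equation}
By \eqref{eq:gamma}, $\gamma<1$ holds if and only if $\beta d<c$ and
\begin{equation}\label{eq:alpha}
0<\alpha<\min\Big\{\frac2{c+\beta d},\ \frac1{(j+\beta)d}\Big\},
\end{equation}
with $1/0=\infty$. The inequality $\beta d<c$ is equivalent to $L/\mu<\kappa$. For $\alpha\le1/(c+jd)$, the maximum in \eqref{eq:gamma} equals $1-\alpha c$. Together with $\|I-\alpha P\|\le\max\{1,\alpha-1\}$, this proves our main result.

\begin{theorem}\label{thm:main}
Suppose that $P\in\mathcal C_j(\mu,L)$ for some $j\in\{0,1,2\}$, that
\begin{equation}
L/\mu<\kappa,
\end{equation}
and that $\alpha$ satisfies \eqref{eq:alpha}. Then $\gamma<1$. For every $K$-sparse $x^*$ and every $w_0$, GAP applied to $y=Ax^*$ satisfies \eqref{eq:rate} and
\[
\|w_{t+1}-x^*\|_2\le\max\{1,\alpha-1\}\,\|\theta_t-x^*\|_2 .
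\]
The range \eqref{eq:alpha} contains $(0,1/(c+jd)]$, and on this interval
\begin{equation}\label{eq:exact}
\gamma=1-\alpha(c-\beta d).
\end{equation}
\end{theorem}

We now express this through $\delta=\delta_{m+K}<1$ and $\emax$. For all $u$ we have $\|Au\|_2^2/\emax\le u\ts Pu\le\|u\|_2^2$. Hence
\begin{equation}\label{eq:mu}
P\in\mathcal C_1(\mu,1)\qquad\text{with}\qquad\mu=\frac{1-\delta}{\emax}.
\end{equation}
Here $c+d=1$, so \eqref{eq:alpha} implies $\alpha<2$. Consequently
\begin{equation}\label{eq:rho}
\|(I-\alpha P)h_t\|_2^2=\|h_t\|_2^2-\alpha(2-\alpha)h_t\ts Ph_t\le\rho^2\|h_t\|_2^2,\qquad \rho=\sqrt{1-\alpha(2-\alpha)\mu}.
\end{equation}
Theorem~\ref{thm:main} thus takes the following form.

\begin{theorem}\label{thm:rip}
Suppose that $\delta_{m+K}<1-\emax/\kappa$. Define $\mu$ and $\rho$ by \eqref{eq:mu} and \eqref{eq:rho}, and let
\[
0<\alpha<\min\Big\{\frac4{1+\mu+\beta(1-\mu)},\ \frac2{(1+\beta)(1-\mu)}\Big\},
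\]
a range that contains $(0,1]$. For every $K$-sparse $x^*$ and every $w_0$, GAP applied to $y=Ax^*$ satisfies
\[
\|w_{t+1}-x^*\|_2\le\rho\,\|\theta_t-x^*\|_2\le\rho\beta\gamma^t\|w_0-x^*\|_2 ,
\]
where $\gamma<1$ is given by \eqref{eq:gamma} with $j=1$ and $L=1$. For $\alpha\le1$,
\[
\gamma=1-\frac{\alpha(\beta+1)}2\Big(\frac{1-\delta_{m+K}}{\emax}-\frac1\kappa\Big).
\]
\end{theorem}

\subsection{Noisy Case}\label{sec:noisy}
Let $y=A(x^*+\xi)+\epsilon$, where $\xi\in\R^N$ is an arbitrary deviation from sparsity. Then
\[
w_{t+1}-x^*=(I-\alpha P)h_t+\alpha(P\xi+A^\dagger\epsilon).
\]
Let $\emin$ be the smallest eigenvalue of $AA\ts$. The vector $v$ of Lemma~\ref{le:thr} is $(m+K)$-sparse, so $\|Pv\|_2\le\beta\sqrt L$ and
\[
\ip v{A^\dagger\epsilon}=\ip{Pv}{A^\dagger\epsilon}\le\beta\sqrt{L/\emin}\,\|\epsilon\|_2 .
\]
Split $\xi$ into blocks $\xi^{(0)},\xi^{(1)},\dots$ of $m+K$ entries (the last possibly shorter), in order of decreasing magnitude. Then $\|\xi^{(l)}\|_2\le\|\xi^{(l-1)}\|_1/\sqrt{m+K}$ for $l\ge1$, and so
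\[
\ip v{P\xi}\le\sum_l\|Pv\|_2\|P\xi^{(l)}\|_2\le\beta L\,\Delta(\xi),\qquad \Delta(\xi)=\|\xi\|_2+\frac{\|\xi\|_1}{\sqrt{m+K}} .
\]
These two bounds, multiplied by $\alpha$, are added to the right-hand side of \eqref{eq:contract}. Summing the resulting geometric series proves the next theorem.

\begin{theorem}\label{thm:noise}
Under the hypotheses of Theorem~\ref{thm:main}, or of Theorem~\ref{thm:rip} with $L=1$, GAP applied to $y=A(x^*+\xi)+\epsilon$ satisfies
\[
\|\theta_t-x^*\|_2\le\beta\gamma^t\|w_0-x^*\|_2+\frac{\alpha\beta}{1-\gamma}\Big(\sqrt{L/\emin}\,\|\epsilon\|_2+L\,\Delta(\xi)\Big).
\]
For $\alpha\le1/(c+jd)$, the factor $\alpha\beta/(1-\gamma)$ equals $\beta/(c-\beta d)$ and does not depend on $\alpha$.
\end{theorem}

\subsection{Relation to the Results in \cite{YJW}}
In our notation, Theorem~1 of \cite{YJW} assumes $\Gamma:=(2m+4)\rho^2<1$, which is \eqref{eq:old} together with a restriction on $\alpha$. It concludes that $\|w_t-x^*\|_2^2\le\Gamma^t\|w_0-x^*\|_2^2$.

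This is contained in Theorem~\ref{thm:rip}. Indeed, $\rho^2=(1-\mu)+\mu(1-\alpha)^2$, so $\Gamma<1$ gives $|1-\alpha|\le\rho<1$, $2d\le\rho^2$ and $\beta^2\rho^2<1/2$. Since $c=1-d$,
\[
\gamma\le|1-\alpha|+\alpha(1+\beta)d\le\rho+2\beta\rho^2\le(1+\sqrt2)\rho,\qquad\text{whence}\qquad\gamma^2\le\frac{3\Gamma}{m+2}\le\Gamma<1 .
\]
So the hypotheses of Theorem~\ref{thm:rip} hold. As $\rho^2\beta^2\le\Gamma$, its conclusion implies that of \cite{YJW}.

The conditions also differ in the number of measurements they allow. Each diagonal entry of $P$ is at least $\mu$, so $M={\rm tr}\,P\ge\mu N$. Thus \eqref{eq:old} forces $M>\frac{2m+3}{2m+4}N\ge\frac56N$. For \eqref{eq:new}, the same argument gives only $M>N/\kappa$. Theorem~\ref{thm:main} involves $\mu$ only through the ratio $L/\mu$, which is what allows $M=O(K\log(N/K))$ in Section~\ref{sec:gauss}.

\section{Extension to Adaptively Iterative Thresholding}\label{sec:ait}

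\subsection{Noiseless and Noisy Cases}
AIT keeps \eqref{eq:theta} and replaces \eqref{eq:w} by $w_{t+1}=\theta_t+\alpha A\ts(y-A\theta_t)$. Then \eqref{eq:err} holds with $B=A\ts A$. This matrix lies in $\mathcal C_2(1-\delta,1+\delta)$ for $\delta=\delta_{m+K}$, and in $\mathcal C_0(1-\delta,1+\delta)$ for $\delta=\delta_{2m+K}$, provided $\delta<1$. In both cases $c=1$ and $d=\delta$. The perturbation is bounded as in Section~\ref{sec:noisy}, now using $\|Av\|_2\le\beta\sqrt{1+\delta}$:
\[
\ip v{A\ts(A\xi+\epsilon)}\le\beta\big(\sqrt{1+\delta}\,\|\epsilon\|_2+(1+\delta)\Delta(\xi)\big).
\]
The derivation of Section~\ref{sec:gap} therefore yields the following.

\begin{theorem}\label{thm:ait}
Let $\delta<1/\beta=\sqrt{1-K/(m+1)}$, and suppose that either
\begin{itemize}
\item $\delta=\delta_{m+K}$ and $0<\alpha\le1/(1+2\delta)$, or
\item $\delta=\delta_{2m+K}$ and $0<\alpha<2/(1+\beta\delta)$.
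\end{itemize}
Then $\gamma=|1-\alpha|+\alpha\beta\delta<1$. For every $K$-sparse $x^*$ and every $w_0$, AIT applied to $y=A(x^*+\xi)+\epsilon$ satisfies
\[
\|\theta_t-x^*\|_2\le\beta\gamma^t\|w_0-x^*\|_2+\frac{\alpha\beta}{1-\gamma}\Big(\sqrt{1+\delta}\,\|\epsilon\|_2+(1+\delta)\Delta(\xi)\Big).
\]
\end{theorem}

\subsection{Relation to the Results in \cite{Wang} and Other Work}
Maleki~\cite{Maleki} analyzed AIT under coherence conditions. The closest RIP result is that of Wang {\em et al.}~\cite[Cor.~3]{Wang}. For soft thresholding with $m=K$, it requires $\delta_{3K+1}<1/\sqrt{2K+2}$ and gives the rate $\sqrt{2K+2}\,(|1-\alpha|+\alpha\delta_{3K+1})$, so $\alpha$ must lie within $O(K^{-1/2})$ of $1$. For $m=K$, Theorem~\ref{thm:ait} requires $\delta_{3K}<1/\sqrt{K+1}$ for all $\alpha\in(0,1]$ and gives a smaller rate. For $\alpha\le1/(1+2\delta_{2K})$ it requires only $\delta_{2K}<1/\sqrt{K+1}$. For $m=2K$, the condition $\delta_{3K}\le1/\sqrt2$ suffices for every $K$.

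The benefit of keeping more than $K$ entries is well known for hard thresholding; see, for example, \cite{ShenLi}. Liu and Barber~\cite{LiuBarber} showed that the operator \eqref{eq:theta} admits no restricted optimality guarantee for general objectives. Their statement concerns objective values and is consistent with recovery of $x^*$. Feng and Selesnick~\cite{Feng} proved local convergence for a threshold based on the median.

Two variants of GAP have also been analyzed. Hesse, Luke and Neumann~\cite{Hesse} use hard thresholding, and prove global convergence for matrices with orthonormal rows whose lower restricted eigenvalue of order $2K$ exceeds $1/2$. Tirer and Giryes~\cite{Tirer} project onto a fixed constraint set. For an $\ell_1$-ball, their exact recovery bound takes the radius to be $\|x^*\|_1$.

The constant $1/\beta$ appears elsewhere. It is the bound $\sqrt{(t-1)/t}$ on $\delta_{tK}$ of Cai and Zhang~\cite{CaiZhang} for $\ell_1$ minimization, evaluated at $tK=m+1$. For $m=K$ it is the sharp bound on $\delta_{K+1}$ for orthogonal matching pursuit~\cite{Mo}. Those results concern different decoders and are not used here.

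\section{Worst-Case Convergence Rates of GAP and AIT}\label{sec:sharp}

\subsection{Optimality of the Conditions and Rates}
We need the following concentration bound~\cite[Lemma~2.2]{DG}. Let $F$ consist of $k<n$ rows of a Haar-distributed $n\times n$ orthogonal matrix, let $u$ be a fixed unit vector, and put $Z=\frac nk\|Fu\|_2^2$. Then
\begin{equation}\label{eq:DG}
\Pr(Z\ge b)\ \ (b>1)\quad\text{and}\quad\Pr(Z\le b)\ \ (0<b<1)\quad\text{are at most}\quad\exp\Big(\frac k2(1-b+\ln b)\Big).
\end{equation}
In particular, $\Pr(|Z-1|\ge\eta)\le2\exp(-k\eta^2/12)$ for $0<\eta<1$.

Fix numbers $c,d'>0$ with $\beta d'\le c$ and $c+d'\le1$, and put $\mu_0=c-d'\in(0,1)$. The construction has three steps.

1) {\em A block of size $m+1$.} Let $p\in\R^{m+1}$ equal $1/\sqrt K$ on the first $K$ coordinates, and let $q\in\R^{m+1}$ equal $1/\sqrt r$ on the last $r$ coordinates, both being zero elsewhere. With $\omega=\sqrt{K/r}$, define
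\[
B_0=cI-\frac{d'}\beta\Big[pp\ts-qq\ts-\omega(pq\ts+qp\ts)\Big].
\]
The nonzero eigenvalues of the bracket are $\pm\sqrt{1+\omega^2}=\pm\beta$. So the spectrum of $B_0$ lies in $[c-d',c+d']$. The all-ones vector is $\mathbf 1=\sqrt Kp+\sqrt rq$, and hence
\begin{equation}\label{eq:B0p}
B_0p=\Big(c-\frac{d'}\beta\Big)p+\frac{d'\omega}\beta q=(c-\beta d')p+\ell\,\mathbf 1,\qquad\ell=\frac{d'\omega}{\beta\sqrt r}>0 .
\end{equation}

2) {\em Completion to a matrix with orthonormal rows.} For large $n$, let $M=\lceil\mu_0n\rceil$ and let $F$ consist of $M$ rows of a Haar-distributed $n\times n$ orthogonal matrix. Let $F_1$ be its first $m+1$ rows and $F_2$ the rest. Write $\|\cdot\|_{\max}$ for the largest magnitude of an entry.

Apply \eqref{eq:DG} to $F$, with $\eta=n^{-1/4}$, at the coordinate vectors and their normalized pairwise sums and differences. Apply it also to $F_1$, with $b=\sqrt n$, at the coordinate vectors. The total failure probability tends to $0$. By polarization, we can therefore fix realizations with
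\begin{equation}\label{eq:flat}
\|F\ts F-\mu_0I\|_{\max}\to0,\qquad\|F_1\|_{\max}\to0\qquad(n\to\infty).
\end{equation}
Set $N=m+1+n$ and
\[
A=\begin{pmatrix}B_0^{1/2}&(I-B_0)^{1/2}F_1\\0&F_2\end{pmatrix},\qquad x^*=\begin{pmatrix}p\\0\end{pmatrix}.
\]
Then $AA\ts=I$, so GAP and AIT coincide, and
\[
P=A\ts A=\begin{pmatrix}B_0&(B_0-B_0^2)^{1/2}F_1\\F_1\ts(B_0-B_0^2)^{1/2}&F\ts F-F_1\ts B_0F_1\end{pmatrix}.
\]
By \eqref{eq:flat}, $\varepsilon_n:=\|P-{\rm diag}(B_0,\mu_0I)\|_{\max}\to0$. Every $s$-sparse unit vector $u$ satisfies
\begin{equation}\label{eq:exrip}
c-d'-s\varepsilon_n\le\|Au\|_2^2\le c+d'+s\varepsilon_n .
\end{equation}
We take $n$ so large that $\sqrt K\varepsilon_n\le\ell$. The last $n$ entries of $Px^*$ then have magnitude at most $\ell$.

3) {\em The trajectory.} Put $\gamma'=1-\alpha(c-\beta d')$. We have $0<\gamma'\le1$ if $\alpha\le1/c$, and $\gamma'=1$ for every $\alpha>0$ if $c=\beta d'$. Assume one of these cases, and suppose that $\theta_t=(1-a)x^*$ with $0<a\le1$. Then $w_{t+1}=(1-a)x^*+\alpha aPx^*$. By \eqref{eq:B0p}, its first $m+1$ entries form the vector
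\[
(1-\gamma'a)\,p+\alpha a\ell\,\mathbf 1,
\]
and its other entries have magnitude at most $\alpha a\ell$. Since $r\ge1$, the threshold is $\lambda_{t+1}=\alpha a\ell$, and $\theta_{t+1}=(1-\gamma'a)x^*$. Starting from $w_0=0$, induction gives
\begin{equation}\label{eq:traj}
\theta_t=\big(1-(\gamma')^t\big)x^*\qquad(t\ge0).
\end{equation}

This example provides a converse to each of the convergence conditions.

\begin{theorem}\label{thm:sharp}
Fix $m\ge K\ge1$ and any order $s$. In each case below there are a full row rank matrix $A$ with $M<N$ and a $K$-sparse unit vector $x^*$ with the stated properties, where $y=Ax^*$ and $w_0=0$.
\begin{itemize}
\item[a)] Let $0<\mu<L\le1$, and let $0<d'<d$ with $\beta d'\le c$. Then $AA\ts=I$, $\mu\|u\|_2^2\le u\ts Pu\le L\|u\|_2^2$ for all $s$-sparse $u$, and both GAP and AIT satisfy
\[
\|\theta_t-x^*\|_2=[1-\alpha(c-\beta d')]^t\qquad\text{for all }t\ge0,\ 0<\alpha\le1/c .
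\]
If $L/\mu>\kappa$, one may take $d'=c/\beta$, and then $\theta_t=0$ for all $t$ and all $\alpha>0$.
\item[b)] Let $0<\delta<1$ and $\bar e>\kappa(1-\delta)$. Then $\delta_s\le\delta$ and $\emax\le\bar e$, but GAP gives $\theta_t=0$ for all $t$ and all $\alpha>0$.
\item[c)] Let $1/\beta<\delta<1$. Then $\delta_s\le\delta$, but AIT gives $\theta_t=0$ for all $t$ and all $\alpha>0$.
\end{itemize}
\end{theorem}
\begin{proof}
a) Use \eqref{eq:exrip} and \eqref{eq:traj}, with $n$ so large that $s\varepsilon_n\le d-d'$.

b) Carry out the construction with $c=\beta d'$ and $c+d'=1$. Then $\mu_0=1/\kappa$ and $\gamma'=1$. Put $\sigma=\min\{1,\bar e/\kappa\}\in(1-\delta,1]$ and
\[
A'=\sqrt\sigma\,{\rm diag}\big(B_0^{-1/2},\mu_0^{-1/2}I\big)\,A=\sqrt\sigma\begin{pmatrix}I&(B_0^{-1}-I)^{1/2}F_1\\0&\mu_0^{-1/2}F_2\end{pmatrix}.
\]
The matrices $A'$ and $A$ have the same row space. By \eqref{eq:err}, the GAP iterates are unchanged, so $\theta_t=0$. The largest eigenvalue of $A'(A')\ts=\sigma\,{\rm diag}(B_0^{-1},\mu_0^{-1}I)$ is $\sigma\kappa\le\bar e$. By \eqref{eq:flat}, $\|(A')\ts A'-\sigma I\|_{\max}\to0$, so $\delta_s(A')\to1-\sigma<\delta$.

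c) Apply a) with $\mu=(1-\delta)/2$ and $L=(1+\delta)/2$, for which $L/\mu>\kappa$, and multiply $A$ by $\sqrt2$. For AIT this has the same effect as doubling $\alpha$.
\end{proof}

When $\theta_t=0$ in these examples, the sequence $(w_t)_{t\ge1}$ is constant and has a nonzero entry outside the support of $x^*$. So it does not converge to $x^*$ either. The thresholds in Theorems~\ref{thm:main}, \ref{thm:rip} and~\ref{thm:ait} therefore cannot be increased, even if the bounds are assumed at an arbitrarily high order and the step-size is tuned. Letting $d'\uparrow d$ in a) shows that \eqref{eq:exact} is the exact worst-case rate over $\mathcal C_j(\mu,L)$, for $\mu<L\le1$, $L/\mu<\kappa$ and $0<\alpha\le1/(c+jd)$.

The order $m+K$ cannot in general be lowered to $m+1$. Take $K\ge3$, $m=2K$ and $N=3K$, and let the rows of $A$ be an orthonormal basis of $\mathbf 1^\perp$. Then $\emax=1$ and $1-\delta_{m+1}=(K-1)/(3K)>1/\kappa$. Yet for $x^*=\mathbf 1_S$, the $m$-sparse vector $-\mathbf 1_{S^c}$ has the same measurements and is a fixed point of GAP.

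\subsection{Comparison Between GAP and AIT}
In \cite{YJW}, the rate bound for GAP is shown to be smaller than that for AIT under the hypotheses made there. No such ordering follows from the RIP alone. Take $s=2m+K$ and a small $\delta$ in Theorem~\ref{thm:sharp}b). By Theorem~\ref{thm:ait}, AIT with $\alpha=1$ converges at rate at most $\beta\delta$, while GAP never leaves the origin.

On the other hand, the noiseless GAP iterates depend only on $P$. Their guarantees are therefore unaffected when $A$ is multiplied on the left by an invertible matrix, an operation that can destroy the RIP.

\section{Results for Gaussian Sensing Matrices}\label{sec:gauss}
Let $A$ have independent $\mathcal N(0,1/M)$ entries, with $M<N$ and $s=2m+K\le N$. By rotation invariance, $P$ is distributed as $F\ts F$, where $F$ consists of $M$ rows of a Haar-distributed orthogonal matrix. We use the covering argument of \cite{Baraniuk}.

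The unit sphere of $\R^s$ has a $1/4$-net with at most $9^s$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net~\cite[Lemmas~5.2 and~5.4]{Vershynin}. Apply \eqref{eq:DG} with $\eta=1/(4\beta)$ to such a net on each of the at most $(eN/s)^s$ supports. Outside an event of probability at most $2(9eN/s)^s\exp(-M/(192\beta^2))$, we get
\[
\Big|\frac NM\,u\ts Pu-\|u\|_2^2\Big|\le\frac{\|u\|_2^2}{2\beta}\qquad\text{for all $s$-sparse }u.
\]
Then $P\in\mathcal C_0(c-d,c+d)$ with $c=M/N$ and $\beta d=c/2$, and Theorem~\ref{thm:main} gives the following.

\begin{theorem}
Let $A$ and $s$ be as above, let $0<\zeta<1$, and suppose that
\[
M\ge192\,\frac{m+1}{m+1-K}\Big(s\ln\frac{9eN}s+\ln\frac2\zeta\Big).
\]
With probability at least $1-\zeta$, the following holds simultaneously for all $K$-sparse $x^*$, all $w_0$ and all $0<\alpha\le N/M$. GAP applied to $y=Ax^*$ satisfies
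\[
\|\theta_t-x^*\|_2\le\beta\Big(1-\frac{\alpha M}{2N}\Big)^t\|w_0-x^*\|_2 .
\]
\end{theorem}

For $m=2K$ we have $\beta^2<2$ and $s=5K$. Hence $O(K\log(N/K))$ measurements suffice, in particular for the original step-size $\alpha=1$. It was suggested in \cite{YJW} that GAP might converge for a wider range of step-sizes than was proved there. Here the range contains $(0,2]$ as soon as $M\le N/2$, and the choice $\alpha=N/M$ halves the error bound at each iteration.

\section{Conclusion}
We have found the threshold on the restricted condition number below which GAP and AIT recover all sparse signals, namely $\kappa=(\sqrt{m+1}+\sqrt{m+1-K})^2/K$. We have also found their exact worst-case rates for step-sizes up to $1/(c+jd)$, which in Theorem~\ref{thm:rip} means all $\alpha\le1$. The analysis covers noise and inexact sparsity, and it applies with $O(K\log(N/K))$ Gaussian measurements.

We do not claim that the upper endpoint in \eqref{eq:alpha} is optimal. The largest admissible step-size, and the sharp threshold for the weighted group version of GAP in \cite{Liao}, remain to be determined.

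\end{document}
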